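# AN EXACT TAIL BOUND AT LARGE THRESHOLDS FOR LINEAR COMBINATIONS OF $k$-WISE INDEPENDENT BOUNDED RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $M_k(\alpha)$ be the supremum of $P\{\sum_1^n\theta_iY_i\ge\alpha\}$ over all $n$, all real weights with $\sum_1^n\theta_i^2=1$, and all $k$-wise independent $Y_1,\dots,Y_n$ with $EY_i=0$ and $|Y_i|\le1$. Put $K(x,y)=\sum_{0\le j\le k/2}h_j(x)h_j(y)$, where the $h_j$ are the orthonormal polynomials of the unit normal law. Let $G_k(\alpha)$ be the sum of $1/K(x,x)$ over the zeros $x\ge\alpha$ of $(x-\alpha)K(x,\alpha)$.

**THEOREM.** *For each $\varepsilon>0$ there is an $\alpha_0$ such that, for all $\alpha\ge\alpha_0$,*

$$M_k(\alpha)=G_k(\alpha)\quad\text{if }\ 2\le k\le\Big(\frac{\pi^2}{18}-\varepsilon\Big)\alpha^6,$$

$$M_k(\alpha)>G_k(\alpha)\quad\text{if }\ k\ge\Big(\frac{\pi^2}{18}+\varepsilon\Big)\alpha^6 .$$

Consequently, Eaton's inequality holds for all large $\alpha$ under $k$-wise independence with $k\ge\gamma\alpha^2$, provided that $\gamma>\gamma_*=1.515\ldots$. The constant $\gamma_*$ cannot be lowered.

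*Key words and phrases.* Probability inequality, bounded random variables, limited independence, Gauss–Hermite quadrature.

## 1. Introduction

Let $S=\sum_1^n\theta_iY_i$, where $\sum_1^n\theta_i^2=1$, $EY_i=0$ and $|Y_i|\le1$. Write $T_n$ for the sum of $n$ independent symmetric signs divided by $\sqrt n$. Let $Z$ be a unit normal variable, with density $\varphi$ and upper tail $\bar\Phi$. For independent $Y_i$ and $\alpha>0$, Eaton (1974) proved that

$$P\{|S|\ge\alpha\}\le2\inf_{0\le u<\alpha}\int_u^\infty\frac{(x-u)^3}{(\alpha-u)^3}\varphi(x)\,dx.\tag{1.1}$$

His method is to majorize the indicator of the event by a function $f$ for which $Ef(S)\le Ef(Z)$, and then to minimize $Ef(Z)$. The right side of (1.1) is asymptotic to $(2e^3/9)\,2\bar\Phi(\alpha)$ as $\alpha\to\infty$; see Pinelis (1994). For independent signs, sharper bounds are due to Pinelis (2012) and to Bentkus and Dzindzalieta (2015).

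This paper asks what the method gives when the $Y_i$ are only *$k$-wise independent*, that is, when every subfamily of at most $k$ of them is independent. The natural choices of $f$ are then the polynomials of degree at most $k$. We show that, for large $\alpha$ and a wide range of $k$, one may minimize $Ef(Z)$ over *all* polynomial majorants of that degree, without the convexity condition that Eaton needs. Moreover, the resulting bound is the exact supremum.

Fix $k\ge2$ and put $m=\lfloor k/2\rfloor$, $r=m+1$. The Christoffel–Darboux formula reads

$$(x-\alpha)K(x,\alpha)=\sqrt r\,[h_r(x)h_m(\alpha)-h_m(x)h_r(\alpha)].\tag{1.2}$$

Call the zeros of (1.2) the *nodes*, and let $\nu_\alpha$ give mass $1/K(x,x)$ to each node $x$. Thus $G_k(\alpha)=\nu_\alpha[\alpha,\infty)$.

**PROPOSITION 1.** *Suppose $h_m(\alpha)\ne0$.*

(a) *There are $r$ nodes, one in each open interval into which the zeros of $h_m$ divide the line. The measure $\nu_\alpha$ has the moments of $Z$ up to order $2m$.*

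(b) *At each node $x$, $\ \nu_\alpha(x,\infty)\le\bar\Phi(x)\le\nu_\alpha[x,\infty)$.*

(c) *There is a polynomial $p_k$ of degree at most $2m$ with $Ep_k(Z)=G_k(\alpha)$ and*

$$1_{[\alpha,\infty)}(x)\le p_k(x)\le1_{(\alpha,\infty)}(x)+\frac{K(x,\alpha)^2}{K(\alpha,\alpha)^2}.\tag{1.3}$$

PROOF. This is the theory of Chebyshev, Markov and Stieltjes; see Akhiezer (1965), Chapters 1 and 2. In (c), $p_k$ is Markov's interpolating majorant. Its difference from the corresponding minorant equals 1 at $\alpha$ and has double zeros at the other nodes, so that difference is the last term of (1.3).

It follows that $G_k(\alpha)$ is the least value of $Ep(Z)$ over polynomials $p\ge1_{[\alpha,\infty)}$ of degree at most $k$. In particular, $G_k\ge\bar\Phi$, and $G_k$ is non-increasing in $k$. If $\alpha$ exceeds the zeros of $h_m$, for instance if $\alpha^2\ge2k$, then $\alpha$ is the largest node and

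$$G_k(\alpha)=\Big[\sum_{j=0}^mh_j(\alpha)^2\Big]^{-1},\qquad p_k(x)=\frac{K(x,\alpha)^2}{K(\alpha,\alpha)^2}.\tag{1.4}$$

For $k=2$ this is Cantelli's bound $1/(1+\alpha^2)$.

As $\alpha$ approaches a zero of $h_m$, one node escapes to infinity with vanishing mass, and the others converge to the zeros of $h_m$. So $G_k$ is continuous. Since $M_k$ is monotone, we may assume, when estimating $G_k$ or proving that $M_k\le G_k$ or $M_k\ge G_k$, that $\alpha$ is not a zero of any $h_j$.

The standard tail bounds under limited independence come from a single moment (Schmidt, Siegel and Srinivasan (1995), Bellare and Rompel (1994), Skorski (2022)). Uniformly in the weights they give at best the order $e^{-\alpha^2/2}$, and so miss the factor $1/\alpha$ in (1.1). Diakonikolas et al. (2010) bound the additive error for weighted sums of signs. Diakonikolas et al. (2026) construct polynomial bounds with constant relative error under the normal law. Lower bounds for equal weights are given by Bun and Steinke (2015) and by Derksen, Ivanov, Lee and Viola (2024). The closest precedent in method is the use of the classical moment problem for unweighted sums of bits by Benjamini, Gurel-Gurevich and Peled (2012) and by Peled, Yadin and Yehudayoff (2011).

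In contrast to these estimates, Theorem 1 below is an identity, and it covers all weights and all marginal laws. It does not follow from Proposition 1, because $S$ does not have normal moments and $p_k$ oscillates. Indeed, Theorem 2 shows that the identity fails for large $k$. The threshold $\alpha_0$ is not computed here.

One of the two inequalities needs no restriction.

**PROPOSITION 2.** *For $k\ge2$ and $\alpha>0$, $\ M_k(\alpha)\ge G_k(\alpha)$.*

PROOF. Every law on the support of $T_n$ is the law of the normalized sum of $n$ exchangeable signs. The $j$th elementary symmetric function of the signs is a polynomial of degree $j$ in their sum. Hence, for $n\ge k$, the signs are symmetric and $k$-wise independent as soon as that law has the moments of $T_n$ up to order $k$.

Let $\nu'$ be the Gauss–Hermite measure with $k+1$ atoms, which has the moments of $Z$ up to order $2k+1$. Put $\nu=(1-\varepsilon)\nu_\alpha+\varepsilon\nu'$, where $0<\varepsilon<1$. If $k$ is odd, cancel the $k$th moment of $\nu$ by adding an atom of mass $O(n^{-k/4})$ at one of $\pm n^{1/4}$. Now round each atom away from the origin to the support of $T_n$.

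As $n\to\infty$, the moments of orders $0,\dots,k$ of the resulting measure differ from those of $T_n$ by $o(1)$. Solving a Vandermonde system removes the differences by changing the $k+1$ masses coming from $\varepsilon\nu'$ by $o(1)$. For large $n$ these masses stay positive. We obtain a probability law with the required moments and with mass at least $(1-\varepsilon)G_k(\alpha)$ on $[\alpha,\infty)$. Let $\varepsilon\to0$. ∎

## 2. Estimates for the normal bound

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on a fixed parameter $\eta$, but on nothing else.

**LEMMA 1.** *Let $\tau(x)=\pi(r-x^2/4)^{-1/2}$ and fix $\eta>0$. As $r\to\infty$, uniformly for $|x|\le(2-\eta)\sqrt r$,*

$$1/K(x,x)=\tau(x)\varphi(x)(1+O(1/r)).\tag{2.1}$$

*The distance from a node $x$ in this range to the next node is $\tau(x)(1+O(1/r))$.*

PROOF. These are classical asymptotics, which we derive by Prüfer's substitution. The functions $y=h_r\sqrt\varphi$ and $z=h_m\sqrt\varphi$ satisfy $y'=\sqrt r\,z-xy/2$ and $z'=xz/2-\sqrt r\,y$. Write $z=\rho\cos\omega$, $y=\rho\sin\omega$ and $N(x)=K(x,x)\varphi(x)$. With (1.2) we get

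$$\omega'=\sqrt r-\frac x2\sin2\omega,\qquad N=\sqrt r\,\rho^2\omega',\qquad(\log N)'=-\frac{\sin2\omega}{2\omega'}.\tag{2.2}$$

The nodes are the points where $\omega\equiv\omega(\alpha)\pmod\pi$. Also

$$\tau(x)=\int_0^\pi\frac{dv}{\sqrt r-\frac x2\sin2v}.$$

While $\omega$ increases by $\pi$, $x$ changes by $O(r^{-1/2})$. Freezing $x$ in the formula for $\omega'$ therefore causes a relative error $O(1/r)$. This gives the spacing.

Over the same period, $\log N$ changes by $-\tau'(x)+O(r^{-2})$, and $\log\tau$ changes by $\tau'(x)+O(r^{-2})$. Within a period each varies by $O(1/r)$, and there are $O(r)$ periods. Hence $\log(N\tau)$ varies by $O(1/r)$ in all. Finally, $h_{2j}(0)^2=\binom{2j}j4^{-j}$ and Stirling's formula give $N(0)\tau(0)=1+O(1/r)$. ∎

For $\gamma>\frac12$ define

$$R(\gamma)=\frac{\xi}{1-e^{-\xi}},\qquad\xi=\frac{2\pi}{\sqrt{2\gamma-1}}.$$

The function $R$ decreases from $\infty$ to 1.

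**PROPOSITION 3.** *Let $\alpha\to\infty$. If $k/\alpha^2\to\gamma\in(\frac12,\infty)$, then $G_k(\alpha)/\bar\Phi(\alpha)\to R(\gamma)$. If $k/\alpha^2\to\infty$ and $k\le\alpha^6$, then*

$$\frac{G_k(\alpha)}{\bar\Phi(\alpha)}=1+(1+o(1))\frac{\pi\alpha}{\sqrt{2k}}.\tag{2.3}$$

PROOF. Put $F(t)=t\sum_{j\ge0}\varphi(\alpha+jt)$. On $[\alpha,\alpha+2]$ we have $\tau(x)=\tau(\alpha)(1+O(r^{-1/2}))$. By Proposition 1(b), the nodes beyond $\alpha+2$ have total mass at most $\bar\Phi(\alpha+1)\le e^{-\alpha}\bar\Phi(\alpha)$. For $t\le\frac12$, the same bound holds for the terms of $F(t)$ with $jt>\frac32$. Lemma 1 therefore gives

$$G_k(\alpha)=(1+O(r^{-1/2}+e^{-\alpha}))F(t)\quad\text{for some }\ t=\tau(\alpha)(1+O(r^{-1/2})).$$

In the first case $\alpha t\to\xi$, so $F(t)\sim R(\gamma)\varphi(\alpha)/\alpha$. In the second case $t\sim2\pi/\sqrt{2k}$ and $\alpha t\to0$. Since $\varphi$ is convex on $[1,\infty)$, the trapezoidal rule yields

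$$0\le F(t)-\bar\Phi(\alpha)-\tfrac12t\varphi(\alpha)\le\tfrac18t^2\alpha\varphi(\alpha).\tag{2.4}$$

As $r^{-1/2}+e^{-\alpha}=o(\alpha/\sqrt k)$, (2.3) follows. ∎

The next lemma shows that $p_k\varphi$ has little mass near the origin.

**LEMMA 2.** *For large $k$, $\alpha\ge1$ and $|x|\le\frac12\min(\alpha,\sqrt k)$,*

$$p_k(x)\varphi(x)\le Ck^{-1/2}G_k(\alpha).$$

PROOF. We first claim that $h_m(\alpha)^2+h_r(\alpha)^2\le3\alpha^2K(\alpha,\alpha)/r$. If $\alpha\le\sqrt r$, then by (2.2) the left side equals $K(\alpha,\alpha)/(\sqrt r\,\omega'(\alpha))$, which is at most $2K(\alpha,\alpha)/r$. If $\alpha>\sqrt r$, apply the Cauchy–Schwarz inequality to the recurrence $\sqrt r\,h_r(\alpha)=\alpha h_m(\alpha)-\sqrt m\,h_{m-1}(\alpha)$.

Now (1.2), (1.3) and $|x-\alpha|\ge\alpha/2$ give

$$p_k(x)\varphi(x)\le12\rho(x)^2/K(\alpha,\alpha)\le12\rho(x)^2G_k(\alpha).$$

Since $|x|\le\sqrt r$, (2.1) and (2.2) give $\rho(x)^2\le Cr^{-1/2}$. ∎

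## 3. The comparison inequality

In this section the $Y_i$ are fully independent. Put $d_i=1-EY_i^2$ and

$$\kappa=\sum\theta_i^4,\qquad\Delta(\lambda)=\tfrac12\lambda^2-\log Ee^{\lambda S},\qquad D(s)=\sum\theta_i^2s^2\min(1,\,d_i+\theta_i^2s^2).$$

For $s>0$, $D(s)$ is increasing and $D(s)/s^4$ is non-increasing. Separating the indices with $\theta_i^2s^2>1$ gives $\kappa s^4\le D(s)+D(s)^2$, so

$$D(s)\ge\tfrac12\min(\kappa s^4,\sqrt\kappa\,s^2).\tag{3.1}$$

Let $E_\lambda$ denote expectation under the law with density $e^{\lambda S}/Ee^{\lambda S}$. The $Y_i$ remain independent under this law.

Pinelis (2012) and Yu (2025) tilt sums of signs at a single value of $\lambda$, and Yu uses the deficit $\Delta$ to absorb the error of normal approximation for $E(S-u)_+$. We borrow that idea. Since $p_k\varphi$ is spread over a long interval, we shall average over all tilts.

**LEMMA 3.** *For real $\lambda$, $\ \Delta(\lambda)\ge cD(\lambda)$. If $s\ge\max(1,|\lambda|)$, then for all real $t$*

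$$|E_\lambda e^{itS}-e^{i\lambda t-t^2/2}|\le C(1+|t|)^4D(s)/s.\tag{3.2}$$

*Let $0<\eta<\frac15$. If also $\kappa\le\eta^2/16$, $D(s)\le\eta s^2/8$ and $\kappa t^2\le(1-\eta)^3\pi^2$, then the right side of (3.2) may be multiplied by $e^{-ct^2}$.*

PROOF. Put $\psi_j(z)=z^2/2-\log Ee^{zY_j}$. For complex $|z|\le1$ we have $|Ee^{zY_j}-1|\le e-2$, so $\psi_j$ is analytic and uniformly bounded there. Also $|EY_j^3|=|EY_j(1-Y_j^2)|\le d_j$. Thus, for $|z|\le\frac12$,

$$\psi_j(z)=\tfrac12d_jz^2-\tfrac16(EY_j^3)z^3+O(|z|^4),\qquad|\psi_j'(z)|\le C(d_j|z|+|z|^3).\tag{3.3}$$

For real $z$, convexity gives $Ee^{zY_j}\le\cosh z$. This is the simplest case of the lemma of Hunt (1955) used by Eaton. Hence

$$\psi_j(z)\ge\tfrac12z^2-\log\cosh z\ge c\min(z^2,z^4).\tag{3.4}$$

For real $|z|\le\frac12$, (3.3) also gives $\psi_j(z)\ge d_jz^2/3-Cz^4$. Adding a large multiple of (3.4), we find that $\psi_j(z)\ge cz^2\min(1,d_j+z^2)$. For $|z|>\frac12$ this follows from (3.4) alone. Summing at $z=\theta_j\lambda$ proves the first claim.

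Next let $f_j=E_\lambda e^{it\theta_jY_j}$, $g_j=\exp[\theta_j^2(i\lambda t-t^2/2)]$ and $v_j=|\theta_j|s(1+|t|)$. If $v_j\le\frac12$, then

$$f_j=g_j\exp[\psi_j(\theta_j\lambda)-\psi_j(\theta_j(\lambda+it))],$$

and (3.3) gives $|f_j-g_j|\le C(d_jv_j^2+v_j^4)/s$. If $v_j>\frac12$, then

$$|f_j-g_j|\le|f_j-1|+|g_j-1|\le|\theta_jt|(2+|\theta_j\lambda|)\le5v_j^2/s.$$

Therefore

$$\sum|f_j-g_j|\le CD(s(1+|t|))/s\le C(1+|t|)^4D(s)/s.$$

Telescoping the difference $\prod f_j-\prod g_j$ gives (3.2).

For the last claim, let $J$ consist of the indices with $\theta_j^2\le\kappa/(1-\eta)$ and $d_j+\theta_j^2s^2\le\frac12$. The indices violating the first condition contribute at most $1-\eta$ to $\sum\theta_j^2$. Those violating the second contribute at most $2D(s)/s^2\le\eta/4$. Any single index contributes at most $\sqrt\kappa\le\eta/4$. So $J$, with any one index deleted, contributes at least $\eta/2$.

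For $j\in J$, the tilted law of $Y_j$ has density at least $e^{-2}$ with respect to the original law. Its variance is thus at least $e^{-2}/2$. Let $Y,Y'$ be independent with this tilted law. Since $|\theta_jt(Y-Y')|\le2\pi(1-\eta)$,

$$1-|f_j|^2=E[1-\cos(\theta_jt(Y-Y'))]\ge c\theta_j^2t^2.$$

Hence $\max(|f_j|,|g_j|)\le e^{-c\theta_j^2t^2}$ on $J$, and each term of the telescoping sum gains the factor $e^{-ct^2}$. ∎

The following is a case of the restricted range inequality of Mhaskar and Saff (1984).

**LEMMA 4.** *Let $P$ be a complex polynomial of degree at most $k$ with $|P(t)|e^{-t^2/2}\le1$ on the real line. Then $|P(t)|e^{-t^2/2}\le e^{-ct^2}$ for real $t$ with $t^2\ge2k(1+\eta)$.*

PROOF. Put $t=\sqrt{k/2}\,(\zeta+\zeta^{-1})$. The function $P(t)\zeta^{-k}\exp[-k(1+\zeta^{-2})/2]$ is analytic for $|\zeta|\ge1$, including infinity. Its modulus is at most 1 on the unit circle, and hence also outside it. At $\zeta=\pm e^v$, $v>0$, we have $t^2=2k\cosh^2v$ and obtain

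$$|P(t)|e^{-t^2/2}\le\exp[-k(\sinh2v-2v)/2].$$

Finally, $\sinh2v-2v\ge c\cosh^2v$ when $\cosh^2v\ge1+\eta$. ∎

The next result takes the place of Eaton's comparison $Ef(S)\le Ef(Z)$.

**PROPOSITION 4.** *Fix $0<\eta<\frac15$, put $\beta=1+\eta$, and let $k\ge k_0(\eta)$. Let $p\ge0$ be a polynomial of degree at most $k$ with $Ep(Z)=1$. Suppose that, for some $a\ge k^{1/7}$,*

$$p(x)\varphi(x)\le\frac1{a\log k}\qquad\text{for }|x|\le a.\tag{3.5}$$

*Let $X$ have density $p\varphi$ and be independent of $Z$, and set*

$$\Gamma=E[1-e^{-\Delta(X+Z/\sqrt\beta)}]\ge0.$$

(a) *If $2k\kappa\le(1-5\eta)\pi^2$, then $Ep(S)\le1-(1-\eta)\Gamma$.*

(b) *If $D(a)\ge k^{1/7}$, then $Ep(S)\le\frac12$.*

PROOF. Put $w=p\varphi$ and

$$u_\lambda(x)=\sqrt\beta\,w(x)e^{-\eta(x-\lambda)^2/2},\qquad A(\lambda)=\int u_\lambda(x)\,dx,\qquad b(\lambda)=Eu_\lambda(\lambda+Z).$$

Then $b$ is the density of $X+Z/\sqrt\beta$, and $A$ is a constant multiple of the density of $X+Z/\sqrt\eta$. A Gaussian integration shows that $\int u_\lambda(x)e^{\lambda x-\lambda^2/2}d\lambda=p(x)$. Hence

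$$Ep(S)=\int e^{-\Delta(\lambda)}E_\lambda u_\lambda(S)\,d\lambda.\tag{3.6}$$

The Fourier transform of $u_\lambda$ has the form $e^{itx_0}P(t)e^{-t^2/(2\beta)}$, with $x_0$ real and $P$ of degree at most $k$. By positivity of $u_\lambda$ and Lemma 4,

$$|\hat u_\lambda(t)|\le A(\lambda)\ \text{ for all }t,\qquad|\hat u_\lambda(t)|\le A(\lambda)e^{-ct^2}\ \text{ for }t^2\ge2k\beta^2.\tag{3.7}$$

Fourier inversion gives $\sup u_\lambda\le C\sqrt k\,A(\lambda)$. In the same way, $\sup w\le C\sqrt k$.

For $|\lambda|\le a/2$, (3.5) now gives $\sup u_\lambda\le C/(a\log k)+C\sqrt k\,e^{-\eta a^2/8}$. Since $k\le a^7$,

$$\int_{|\lambda|\le a/2}E_\lambda u_\lambda(S)\,d\lambda\le C/\log k.\tag{3.8}$$

Write $s=\max(a,|\lambda|)$. For $|\lambda|>a/2$ we have $s\le2|\lambda|$, so Lemma 3 gives

$$\Delta(\lambda)\ge cD(s),\qquad e^{-\Delta(\lambda)}E_\lambda u_\lambda(S)\le C\sqrt k\,e^{-cD(s)}A(\lambda).\tag{3.9}$$

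Part (b) follows from (3.6), (3.8) and (3.9).

Now assume the hypothesis of (a). For large $k$ it implies $\kappa\le\eta^2/16$. It also implies $\kappa t^2\le(1-\eta)^3\pi^2$ whenever $t^2\le2k\beta^2$. Use the last claim of Lemma 3 for these $t$, and (3.2) with the decay in (3.7) for the others. Fourier inversion then yields

$$|E_\lambda u_\lambda(S)-b(\lambda)|\le CA(\lambda)D(s)/s\qquad\text{if }D(s)\le\eta s^2/8.\tag{3.10}$$

Put

$$V(\lambda)=e^{-\Delta(\lambda)}[E_\lambda u_\lambda(S)-b(\lambda)],\qquad q(\lambda)=\min\{1,D(\max(a,|\lambda|))\}.$$

By (3.6), $Ep(S)=1-\Gamma+\int V$. For $|\lambda|>a/2$ we have

$$V(\lambda)\le Cq(\lambda)A(\lambda)/a.\tag{3.11}$$

Indeed, if $D(s)\le\eta s^2/8$, this follows from (3.10) and $De^{-cD}\le C\min(1,D)$. Otherwise $q(\lambda)=1$, and it follows from (3.9) and $\sqrt k\,e^{-ca^2}\le C/a$.

If $D(a)\le1$, then (3.10) gives (3.11) for $|\lambda|\le a/2$ as well. If $D(a)>1$, then $q\equiv1$, and we use (3.8) on that interval. Further, $q(x+y)\le(1+|y|)^4q(x)$, so $\int qA\le C\,Eq(X)$. In either case,

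$$\int V\le C\,Eq(X)/\log k.\tag{3.12}$$

It remains to compare $Eq(X)$ with $\Gamma$. Given $X$, the event $|X+Z/\sqrt\beta|\ge|X|$ has probability at least $\frac12$. Lemma 3 therefore gives $\Gamma\ge cE[q(X);|X|\ge a]$. The function $q$ equals its minimum on $[-a,a]$, and $P\{|X|<a\}\le\frac12$ by (3.5). Hence $\Gamma\ge cEq(X)$. For large $k$, (3.12) now gives $\int V\le\eta\Gamma$, which proves (a). ∎

## 4. The exact bound under limited independence

From now on the $Y_i$ are only $k$-wise independent. We continue to write $d_i$ and $\kappa$ as before. Proposition 4 requires large $k$, so fixed $k$ is treated first.

**PROPOSITION 5.** *For each fixed $k\ge2$, $\ M_k(\alpha)\le G_k(\alpha)$ for all sufficiently large $\alpha$.*

PROOF. For $m=1$ this is Cantelli's inequality. Let $m\ge2$; implied constants may depend on $m$. Put $d=\sum\theta_i^2d_i$ and $\delta=d+\kappa$.

The cumulants of $S$ up to order $2m$ are the same as under full independence. Since $\max|\theta_i|\le\delta^{1/4}$ and $|EY_i^3|\le d_i$, the second cumulant is $1-d$, the fourth is $-2\kappa+O(\delta^{5/4})$, and the others are $O(\delta^{5/4})$. Moments are polynomials in cumulants. Thus, uniformly over polynomials $p$ of degree at most $2m$ with bounded coefficients,

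$$Ep(S)=Ep(Z)-\frac d2Ep''(Z)-\frac\kappa{12}Ep^{(4)}(Z)+O(\delta^{5/4}).\tag{4.1}$$

By (1.4), $p_k/G_k(\alpha)\to h_m^2$ coefficientwise as $\alpha\to\infty$. Orthogonality gives $E(h_m^2)''(Z)=2m$ and $E(h_m^2)^{(4)}(Z)=6m(m-1)$, and both are positive. So there is a $\delta_0>0$ such that $Ep_k(S)\le G_k(\alpha)$ for all $\delta\le\delta_0$ and all $\alpha$ above a threshold depending only on $m$.

For $\delta>\delta_0$ we use the elementary symmetric function $e_m$, as do Schmidt, Siegel and Srinivasan (1995). Let $W=m!\,e_m(\theta_1Y_1,\dots,\theta_nY_n)$. The power sums of the $\theta_iY_i$ of order at least 2 are bounded by 1. Newton's identities therefore give $W=S^m+O((1+|S|)^{m-1})$. With $v_i=\theta_i^2EY_i^2$,

$$EW^2=(m!)^2e_m(v)\le m!\sum_{i\ne j}v_iv_j\le m!\min(1-\kappa,1-d)\le m!\,(1-\delta_0/2).$$

Hence $P\{S\ge\alpha\}\le(1-\delta_0/2)(1+O(1/\alpha))\,m!\,\alpha^{-2m}$. Since $G_k(\alpha)\sim m!\,\alpha^{-2m}$ by (1.4), the result follows. ∎

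**THEOREM 1.** *For each $\varepsilon>0$ there is an $\alpha_0$ such that $M_k(\alpha)=G_k(\alpha)$ whenever $\alpha\ge\alpha_0$ and $2\le k\le(\pi^2/18-\varepsilon)\alpha^6$.*

PROOF. By Proposition 2, only the upper bound is needed. We may take $k$ even and $\varepsilon<\pi^2/18$. Choose $\eta\in(0,\frac15)$ so small that

$$\frac3{(1-5\eta)(1-\eta)}<\frac\pi{\sqrt{2(\pi^2/18-\varepsilon)}}.\tag{4.2}$$

This is possible because the right side exceeds 3.

Suppose there is a sequence of examples with $\alpha\to\infty$, $k$ in the stated range and $P\{S\ge\alpha\}>G_k(\alpha)$. By Proposition 5, $k\to\infty$. Let $S'$ be the sum formed with the same weights from independent variables with the same marginal laws, and let $\Delta$ and $D$ refer to $S'$. For every even $l$ with $2\le l\le k$,

$$G_k(\alpha)<P\{S\ge\alpha\}\le Ep_l(S)=Ep_l(S').\tag{4.3}$$

We shall choose $l$ according to the weights. Whenever $l\to\infty$ and $l\le k$, put

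$$a=\min(\alpha,\sqrt l)/\log^2l.$$

Since $l\le\alpha^6$, eventually $a\ge l^{1/7}$. By Lemma 2, Proposition 4 then applies to $p_l/G_l(\alpha)$, with $l$ in place of $k$.

Let $L\ge0$ be the largest even integer with $2L\kappa\le(1-5\eta)\pi^2$. After passing to a subsequence, one of three cases holds throughout.

*Case 1: $k\le L$.* Proposition 4(a) gives $Ep_k(S')\le G_k(\alpha)$, contrary to (4.3).

*Case 2: $L<k$ and $L<\alpha^3$.* Take $l=\min(k,2\lfloor\alpha^3/2\rfloor)$. Then $l\ge L$, so $\kappa\ge c/l$. Also $a\ge l^{1/3}/\log^2l$. By (3.1), eventually

$$D(a)\ge c\,l^{1/6}/\log^4l\ge l^{1/7}.$$

Proposition 4(b) gives $Ep_l(S')\le\frac12G_l(\alpha)$. Either $l=k$, or (2.3) gives $G_l(\alpha)=(1+o(1))\bar\Phi(\alpha)$. Since $\bar\Phi\le G_k$, both possibilities contradict (4.3).

*Case 3: $\alpha^3\le L<k$.* Take $l=L$ and put $B=(1-5\eta)^{-1/2}$. Now $2L\kappa\to\pi^2/B^2$ and $\alpha\sqrt\kappa\to0$. By (2.3),

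$$G_L(\alpha)/\bar\Phi(\alpha)=1+(B+o(1))\alpha\sqrt\kappa.\tag{4.4}$$

The variable $X$ of Proposition 4 therefore satisfies $P\{X\ge\alpha\}\ge\bar\Phi(\alpha)/G_L(\alpha)\to1$. Hence $X+Z/\sqrt\beta\ge\alpha-\sqrt\alpha$ with probability tending to 1.

If $\kappa\alpha^4$ is bounded away from zero along a subsequence, then so is $\Gamma$, by Lemma 3 and (3.1). Proposition 4(a) and (4.4) then give $Ep_L(S')<\bar\Phi(\alpha)$ eventually, contrary to (4.3).

Thus $\kappa\alpha^4\to0$. The function $z^2/2-\log\cosh z$ increases with $|z|$ and is at least $z^4/12-z^6/45$. Also $\sum\theta_i^6\le\kappa^{3/2}$. So (3.4) gives $\Delta(\lambda)\ge(1-o(1))\kappa\alpha^4/12$ uniformly for $\lambda\ge\alpha-\sqrt\alpha$. It follows that $\Gamma\ge(1-o(1))\kappa\alpha^4/12$. By Proposition 4(a) and (4.4),

$$\begin{aligned}\frac{Ep_L(S')}{\bar\Phi(\alpha)}&\le1+(B+o(1))\alpha\sqrt\kappa-(1-\eta-o(1))\frac{\kappa\alpha^4}{12}\\&\le1+\Big(\frac{3B^2}{1-\eta}+o(1)\Big)\frac1{\alpha^2},\end{aligned}$$

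where the last step maximizes a quadratic in $\sqrt\kappa$. By (2.3) and (4.2), the last expression is eventually less than $G_k(\alpha)/\bar\Phi(\alpha)$. This contradicts (4.3). ∎

The range of $k$ in Theorem 1 ends where the lattice effect of a binomial law overtakes the excess in (2.3).

**THEOREM 2.** *For each $\varepsilon>0$ there is an $\alpha_0$ such that $M_k(\alpha)>G_k(\alpha)$ whenever $\alpha\ge\alpha_0$ and $k\ge(\pi^2/18+\varepsilon)\alpha^6$.*

PROOF. We may assume $\varepsilon<\frac14$. By (2.3) and monotonicity in $k$, there is an $\varepsilon'>0$ such that, for large $\alpha$ and all the stated $k$,

$$G_k(\alpha)\le(1+(3-\varepsilon')\alpha^{-2})\bar\Phi(\alpha).$$

Let $j=\lfloor\alpha^4/6\rfloor$, and let $n$ be the largest integer at most $j^2/\alpha^2$ with the parity of $j$. Then $n\sim\alpha^6/36$. The point $\alpha'=j/\sqrt n$ lies in the support of $T_n$, and $0\le\alpha'-\alpha=O(\alpha^{-5})$. At support points $x\in[\alpha',\alpha+2]$, Stirling's formula gives, uniformly,

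$$P\{T_n=x\}=\frac{2\varphi(x)}{\sqrt n}\exp\Big[-\frac{x^4}{12n}+O(\alpha^{-4})\Big]=\frac{2\varphi(x)}{\sqrt n}\Big(1-\frac{3+o(1)}{\alpha^2}\Big).$$

Sum over these points, using (2.4) at $\alpha'$ with $t=2/\sqrt n$. This gives

$$\begin{aligned}P\{T_n\ge\alpha\}&\ge\Big(1-\frac{3+o(1)}{\alpha^2}\Big)\Big[\bar\Phi(\alpha')+\frac{\varphi(\alpha')}{\sqrt n}-\bar\Phi(\alpha+1)\Big]\\&=\Big(1+\frac{3+o(1)}{\alpha^2}\Big)\bar\Phi(\alpha).\end{aligned}$$

Independent signs are $k$-wise independent for every $k$, so the theorem follows. ∎

Theorem 1 also locates the amount of independence at which a normal tail bound first becomes possible.

**COROLLARY 1.** *Let $\alpha\to\infty$ and $k/\alpha^2\to\gamma\in(0,\infty)$. If $\gamma>\frac12$, then $M_k(\alpha)/\bar\Phi(\alpha)\to R(\gamma)$. If $\gamma<\frac12$, then eventually $M_k(\alpha)\ge\exp[-(\frac12-c_\gamma)\alpha^2]$ for some $c_\gamma>0$.*

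PROOF. The first claim combines Theorem 1 with Proposition 3. For the second, $K(x,x)\varphi(x)/r$ is a probability density, and it is bounded by $C\sqrt k$ as in the proof of Proposition 4. Choose $\eta>0$ with $2\gamma(1+\eta)<1$. Lemma 4 gives $K(\alpha,\alpha)\varphi(\alpha)\le Ck^{3/2}e^{-c\alpha^2}$. Finally, $M_k(\alpha)\ge1/K(\alpha,\alpha)$ by Proposition 2. ∎

Define $\gamma_*$ by $R(\gamma_*)=2e^3/9$. The corresponding value of $\xi$ is $4.409\ldots$, and $\gamma_*=1.515\ldots$.

**COROLLARY 2.** *If $\gamma>\gamma_*$, then for all sufficiently large $\alpha$, inequality (1.1) holds for all $n$, all weights with $\sum\theta_i^2=1$, and all $k$-wise independent $Y_i$ with $EY_i=0$, $|Y_i|\le1$ and $k\ge\gamma\alpha^2$. If $\gamma<\gamma_*$, this assertion fails for arbitrarily large $\alpha$, even for signs with equal weights.*

PROOF. Recall that the right side of (1.1) is asymptotic to $2R(\gamma_*)\bar\Phi(\alpha)$. For $\gamma>\gamma_*$, apply Corollary 1 to $S$ and to $-S$, with $k=\lceil\gamma\alpha^2\rceil$.

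For $\gamma<\gamma_*$, choose $\gamma'$ with $\max(\gamma,\frac12)<\gamma'<\gamma_*$. Let $r\to\infty$ and $k=2r-2$. By the spacing estimate in Lemma 1, $h_r$ has a zero $\alpha$ within distance 1 of $\sqrt{k/\gamma'}$. For this $\alpha$ the nodes are the zeros of $h_r$, so $\nu_\alpha$ is symmetric.

The construction in Proposition 2 now gives $k$-wise independent signs with equal weights and $P\{|S|\ge\alpha\}\ge2(1-\varepsilon)G_k(\alpha)$, for any fixed $\varepsilon\in(0,1)$. By Proposition 3, $G_k(\alpha)\sim R(\gamma')\bar\Phi(\alpha)$. Since $R(\gamma')>R(\gamma_*)$, inequality (1.1) fails for small $\varepsilon$ and large $r$, although $k\ge\gamma\alpha^2$. ∎
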